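# DIOPHANTINE CONDITIONS FOR THE STABILITY OF ISOLATED SOLUTIONS UNDER ANALYTIC PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider isolated solutions of real polynomial systems $F(x)=0$, the case $K=\{0\}$ of the conic system $F(x)\ge_K0$. A solution is called stable if it persists in every analytic family of perturbations with finitely many parameters. We prove that every Diophantine condition on a real number $a\in[0,1]$ is the condition for instability of some family $F^0+aF^1$ of systems of $m$ equations of degree at most two in $m+3$ unknowns. For one such family the solution is stable exactly when $a$ is irrational, so no countable collection of semialgebraic constraint qualifications covers all stable solutions. For another, stability is undecidable for rational $a$. All of these solutions can be removed by $C^\infty$ families of perturbations.

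**Key words.** conic inequality systems, stability, analytic perturbation, Hilbert's tenth problem

**AMS subject classifications.** 90C31, 14P10, 11U05

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^m$, and let $K\subseteq\mathbb R^m$ be a convex cone. A basic question about the system

$$F(x)\ge_K0\tag{1.1}$$

is whether a solution $x_0$ survives errors in the data. Given a family $\mathbf F(x,p)$ with $\mathbf F(\cdot,0)=F$, one wants the solution set $S(p)$ of $\mathbf F(x,p)\ge_K0$ to be nonempty for small $p$, with an estimate

$$d(x_0,S(p))\le c\|p\|^\alpha .\tag{1.2}$$

Robinson [16] obtained this, with $\alpha=1$, under his constraint qualification. Following Smale's point estimates [18], Dedieu [8] gave explicit conditions at an approximate solution of an analytic system that guarantee an exact solution nearby. Li and Ng [14] weakened his nonsingularity assumption and replaced analyticity by a bound on the second derivative, the $\gamma$-condition. Second-order conditions are available at some degenerate solutions; see [1, 4].

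For polynomial data of a given size and semialgebraic $K$, all these hypotheses are semialgebraic conditions on the coefficients. This leads to two questions. Can the hypotheses be weakened until they are necessary, if need be through an infinite sequence of conditions of increasing order? And is anything lost when analyticity is exchanged for bounds on finitely many derivatives?

We answer both questions for stability with respect to analytic families. It suffices to take $K=\{0\}$ and isolated solutions. We construct a segment of systems

$$F^0(x)+aF^1(x)=0,\qquad 0\le a\le1,\tag{1.3}$$

of degree at most two, whose isolated solution $0$ is stable if and only if $a$ is irrational. Thus almost every system on the segment satisfies (1.2) for every analytic family, yet any semialgebraic sufficient condition applies to only finitely many of them. Moreover, each of these solutions is destroyed by a $C^\infty$ family. The rationals can be replaced by any set defined by a Diophantine condition.

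The closest earlier work concerns continuous perturbations. Franek and Krčál [10] proved that robust solvability is undecidable by encoding homotopy extension problems in systems of growing size; see also [11]. For an isolated zero, Coffman and Lebl [7] characterized continuous removability by a homotopy class and asked about smooth and analytic removals [7, Question 4.3]. Our examples show that these two questions can have different answers for the same polynomial map. For the Lyapunov stability of differential equations, algebraic unsolvability is due to Arnol'd [3], and undecidability in fixed dimension and degree to Korda [13].

The proof uses three known ideas: the cohomological rigidity of cones over Veronese varieties [17], Denef's use of endomorphisms of elliptic curves to define the integers in a function field [9], and R. M. Robinson's device of expressing nonvanishing through approximation of an irrational quantity [19, section II.7]. The new step is a construction in which every analytic removal of an isolated zero yields rational functions satisfying prescribed inequalities on a curve.

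Section 2 states the main theorem and derives its consequences. Section 3 collects auxiliary facts. The basic construction is given in section 4 and is applied twice in section 5.

## 2. Main results

Let $F$ be a polynomial map with $F(0)=0$. An *analytic perturbation* of $F$ is a real analytic map $\mathbf F$, defined near the origin of $\mathbb R^n\times\mathbb R^j$ for some $j$, with $\mathbf F(\cdot,0)=F$. The solution $0$ is *stable* if, for every analytic perturbation, the zero set $S(p)$ of $\mathbf F(\cdot,p)$ satisfies $d(0,S(p))\to0$ as $p\to0$. Here $d(0,\emptyset)=+\infty$.

A *removal* of $F$ is a one-parameter family $F_\varepsilon$, with $F_0=F$, that has no zero in some fixed ball about $0$ for all small $\varepsilon>0$. It is called polynomial, analytic, or $C^\infty$ according to its regularity in $(x,\varepsilon)$. The following equivalences are standard consequences of real analytic geometry.

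**Proposition 2.1.** *If $0$ is an isolated zero of the polynomial map $F$, the following are equivalent:*

(a) *$0$ is stable;*

(b) *every analytic perturbation satisfies (1.2), with $x_0=0$, for some $c,\alpha>0$ and all small $p$;*

(c) *for each $D$ and $r>0$, the map $F+E$ has a zero in $B(0,r)$ whenever $E$ is a polynomial map of degree at most $D$ with sufficiently small coefficients;*

(d) *$F$ has no polynomial removal;*

(e) *$F$ has no analytic removal.*

*Proof.* Clearly (b)⇒(a)⇒(c)⇒(d). If $F_\varepsilon$ is an analytic removal, then $(x,\varepsilon)\mapsto F_{\varepsilon^2}(x)$ has an isolated zero at the origin. By the Łojasiewicz inequality, so does its Taylor polynomial of high degree. Hence (d)⇒(e).

Assume (e), and fix a small closed ball in which $0$ is the only zero of $F$. The parameters $p$ for which $S(p)$ misses this ball form a subanalytic set. If they accumulated at $0$, curve selection [5] would give an analytic removal. So for small $p$ there is $x\in S(p)$ in the ball. The Łojasiewicz inequality gives $c_1\|x\|^N\le\|F(x)\|\le c_2\|p\|$, which proves (b). ∎

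Write $\mathbb N=\{1,2,\dots\}$. Our main result is the following.

**Theorem 2.2.** *Let $\Theta\in\mathbb Z[a,N_1,\dots,N_l]$ with $l\ge1$, and let*

$$A:=\{a\in[0,1]:\ \Theta(a,N)\ge0\ \text{ for some }N\in\mathbb N^l\}.\tag{2.1}$$

*There exist $m$ and polynomial maps $F^0,F^1:\mathbb R^{m+3}\to\mathbb R^m$, of degree at most two and with integer coefficients, such that for every $a\in[0,1]$:*

(i) *$0$ is an isolated solution of (1.3);*

(ii) *this solution is stable if and only if $a\notin A$;*

(iii) *$F^0+aF^1$ has a $C^\infty$ removal.*

The proof is given in section 5. We first record two consequences.

**Corollary 2.3.** *There is a family (1.3) as in Theorem 2.2 whose solution $0$ is stable exactly when $a$ is irrational. For the corresponding $m$, the maps $\mathbb R^{m+3}\to\mathbb R^m$ of degree at most two with a stable isolated zero at $0$ do not form a countable union of semialgebraic sets.*

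*Proof.* Take $\Theta=-(N_1-1-aN_2)^2$. A semialgebraic set of irrational numbers is finite, whereas the irrational numbers in $[0,1]$ are uncountable. ∎

The same proof excludes countably many conditions definable in o-minimal expansions of the real field. No computability assumption on the conditions is involved.

**Corollary 2.4.** *A set $A_0\subseteq\mathbb Q\cap[0,1]$ is the set of rational unstable parameters of some polynomial family (1.3), with integer coefficients and isolated solution $0$, if and only if $A_0$ is recursively enumerable. In particular, there is one fixed family as in Theorem 2.2 for which no algorithm decides stability from $a\in\mathbb Q\cap[0,1]$.*

*Proof.* For each degree, the existence of a polynomial removal is a first-order statement about real numbers, and hence decidable [6]. So Proposition 2.1 gives necessity.

Conversely, let $A_0$ be recursively enumerable. By Matiyasevich's theorem [15], there is an integer polynomial $\Theta_0$ such that $(N_1-1)/N_2\in A_0$ exactly when $\Theta_0(N)=0$ for some $N_3,\dots,N_l\in\mathbb N$. Apply Theorem 2.2 to $\Theta=-\Theta_0^2-(N_1-1-aN_2)^2$. ∎

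*Remark 2.1.* Stability is required family by family: no bound uniform in $D$ is asserted in Proposition 2.1(c). The number $m$ is large, and we do not estimate it. The proof does not cover systems with as many equations as unknowns.

## 3. Notation and auxiliary lemmas

A *quadratic map* $q$ is one whose components are homogeneous quadratic forms. Thus $q'(x)h=q'(h)x$ and $q(x+h)=q(x)+q'(x)h+q(h)$. A zero of a map is *regular* if the derivative there is surjective. A *general* choice is one outside a proper algebraic subset; all our general choices can be taken rational and arbitrarily close to any given choice. We write $\mathbf e_i$ for coordinate vectors, $\Pi_X$ for the orthogonal projection onto $X$, and $T^\dagger$ for the Moore–Penrose inverse.

Let $f(w)=\sum_{|\alpha|\le D}f_\alpha w^\alpha$ be a polynomial map. Introduce coordinates $y_\alpha$ for $|\alpha|\le D$, and put $t:=y_0$ and $y(w):=(w^\alpha)_\alpha$. The *quadratic model* of $f$ has the components

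$$t\,y_\alpha-y_{\mathbf e_i}y_{\alpha-\mathbf e_i}\quad(|\alpha|\ge2),\tag{3.1}$$

with one $i$ satisfying $\alpha_i>0$ chosen for each $\alpha$, together with

$$t\sum_\alpha f_\alpha y_\alpha.\tag{3.2}$$

For $t\ne0$, the components (3.1) vanish exactly when $y=t\,y(w)$, where $w_i=y_{\mathbf e_i}/t$. In that case (3.2) equals $t^2f(w)$. The Jacobian of (3.1) in the variables $y_\alpha$, $|\alpha|\ge2$, is triangular with diagonal $t$. Passing to the model raises the excess of variables over equations by one.

**Lemma 3.1.** *Let $\chi:\mathbb C^d\to\mathbb C^n$ be a homogeneous polynomial map of degree $\omega\ge1$ that is an immersion off $0$. Let $q:\mathbb C^n\to\mathbb C^{n-d+1}$ be quadratic with $q\circ\chi=0$. Let $Y\subseteq\mathbb P^{d-1}$ be a smooth complete intersection of dimension at least two, on which $q'(\chi(z))$ has rank $n-d$ outside a subset of codimension at least two.*

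*Suppose $f$ is a homogeneous polynomial map of degree $j\in\{0,\omega\}$ with $f(z)\in\operatorname{im}q'(\chi(z))$ on a Zariski dense subset of $Y$. If $j=0$, then $f=0$. If $j=\omega$, then $f(z)=q'(\chi(z))\xi$ on $Y$ for a constant $\xi\in\mathbb C^n$.*

*Proof.* The derivative of $\chi$ gives an exact sequence of vector bundles on $Y$,

$$0\to\mathcal O(1-\omega)^d\to\mathcal O^n\to\mathcal N\to0 .$$

The map $q'\circ\chi$ induces $\mathcal N\to\mathcal O(\omega)^{n-d+1}$, which is injective on fibers outside codimension two. There $f$ defines a section of $\mathcal N(j-\omega)$, and this section extends to the smooth variety $Y$. Since $H^1(Y,\mathcal O(i))=0$ for all $i$ [12, Exercise III.5.5], it lifts to $H^0(Y,\mathcal O(j-\omega))^n$. This space is $0$ for $j=0$ and $\mathbb C^n$ for $j=\omega$. ∎

Let $E$ be the smooth projective model of the curve

$$f_E(s):=s_1^2+s_2^2+s_1^2s_2^2-1=0 .$$

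The equation can be written as $(s_2(1+s_1^2))^2=1-s_1^4$. So $E$ has genus one, and $E(\mathbb R)$ is the smooth affine oval $f_E=0$. Take $O=(0,1)$ as the origin of the group law. At $O$, the function $s_1$ is a local coordinate and $1-s_2\sim s_1^2$. Elsewhere on $E(\mathbb R)$ we have $1-s_2>0$.

For $\Theta$ as in Theorem 2.2, consider the following polynomial conditions on unknowns $\theta,\theta',\psi$ and $\kappa_i,\kappa_i',\varphi_i=(\varphi_{i1},\varphi_{i2})$, $1\le i\le2l$:

$$\begin{gathered}
\theta^6+\theta'^6=1,\qquad \kappa_i^6+\kappa_i'^6=1,\qquad\kappa_i\ge0,\qquad f_E(\varphi_i)=0,\\
\psi\ge0,\qquad(\psi^2-s_1^2)^2\le\theta^2,\\
\theta^2\big[(\kappa_i\varphi_{i1}-s_1)^2+(1-\varphi_{i2})^2\big]\le(1-s_2)^2,\\
\kappa_{l+i}=\kappa_i^2\ \ (i\le l),\qquad(\kappa_1\cdots\kappa_l)^{1+\deg\Theta}\,\Theta(a,\kappa_1^{-1},\dots,\kappa_l^{-1})\ge0 .
\end{gathered}\tag{3.3}$$

For $s\in E(\mathbb R)$, these conditions bound every unknown by $2$ in absolute value.

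An *admissible cover* is a morphism $\pi:C\to E$ of degree one or two, where $C$ is a smooth projective geometrically irreducible real curve, such that every real point of $E$ has $\deg\pi$ distinct real preimages.

**Lemma 3.2.** *Let $a\in[0,1]$.*

(i) *If $a\in A$, then (3.3) is satisfied on $E(\mathbb R)$ by real rational functions without poles on $E(\mathbb R)$.*

(ii) *If real rational functions on an admissible cover satisfy (3.3), with $s=\pi(c)$, at all but finitely many real points $c$, then $a\in A$.*

*Proof.* (i) Choose $N$ as in (2.1) and put $N_{l+i}=N_i^2$. Let $\kappa_i=1/N_i$, and let $\varphi_i$ be multiplication by $N_i$ on $E$. The bracket in the third line of (3.3) is $O(s_1^4)$ at $O$, so that line holds for a small constant $\theta>0$. Choose constants $\theta',\kappa_i'$ to satisfy the first line. Finally, let $\psi$ be a close polynomial approximation of $(s_1^2+\theta/2)^{1/2}$ on $[-1,1]$.

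(ii) The curve $C$ carries a nonconstant function $h$ of degree at most four. So does every curve dominated by $C$, as one sees by taking the norm of $h-\lambda$ for general $\lambda\in\mathbb C$. A smooth plane sextic has no such function, by Max Noether's theorem that its gonality is five (see [2]). Hence $\theta$ and the $\kappa_i$ are constant.

If $\theta=0$, then $\psi=|s_1|$ near a real point over $O$. This is impossible because $s_1$ is a local coordinate there. So $\theta\ne0$, and the third line of (3.3) gives, at every point $c$ over $O$,

$$\varphi_i(c)=O,\qquad\kappa_i\,\frac{d\varphi_{i1}}{ds_1}(c)=1 .$$

Put $N_i=1/\kappa_i>0$. The trace $s\mapsto\sum_{\pi(c)=s}\varphi_i(c)$ is an endomorphism of $E$ with derivative $N_i\deg\pi$. A real number that multiplies a lattice into itself is an integer, so $2N_i\in\mathbb Z$. For $i\le l$ we also have $2N_i^2=2N_{l+i}\in\mathbb Z$, whence $N_i\in\mathbb N$. The last inequality of (3.3) gives $a\in A$. ∎

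## 4. Rigid extensions of quadratic systems

We now embed a given quadratic system in a larger one whose removals are severely restricted.

Let $\Lambda=\mathbb R^{n_0}$ have distinguished coordinates $t$ and $u=(u_1,\dots,u_k)$, where $k\ge0$. Let $P:\Lambda\to\mathbb R^{m_0}$ and $p:\Lambda\to\mathbb R$ be quadratic with rational coefficients, and put

$$Z:=\{y\in\Lambda\setminus\{0\}:P(y)=0,\ p(y)\le0\}.$$

Assume that, for some $R>0$,

$$n_0-m_0\ge k+3\qquad\text{and}\qquad\|y\|<R|t|\ \text{ on }Z.\tag{4.1}$$

Put $\mathcal C:=\{y\in\Lambda\setminus\{0\}:\|y\|\le R|t|\}$. For maps into $\mathbb R^{m_0}\times\mathbb R^{n-n_0}$, the subscripts I and II denote the two blocks of components.

**Proposition 4.1.** *There are a space $\mathbb R^n=\Lambda\oplus\Lambda^\perp$ and the following objects on it, all defined over $\mathbb Q$: a linear map $\ell$ into $\mathbb R^k$, a quadratic form $q_0$, and maps $q,H$ into $\mathbb R^{m_0}\times\mathbb R^{n-n_0}$. The map $H$ has only terms of degree four and five. The map $q$ is quadratic and depends affinely on a quadratic map $\tilde P:\Lambda\to\mathbb R^{m_0}$. On $\Lambda$,*

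$$\ell=u,\qquad q_0=p,\qquad q=(\tilde P,0),\qquad H=0 .$$

*Put $X:=\ker\ell$ and $F:=(q_0,q+H)|_X$. For all $\tilde P$ near $P$ the following hold.*

(i) *At each point of $\mathcal C$, the derivative of $q_{\rm II}$ along $\Lambda^\perp$ is invertible.*

(ii) *For each $M>0$ there is $r>0$, independent of $\tilde P$, such that $x\in\mathcal C$ whenever $x\in\mathbb R^n$ satisfies*

$$0<\|x\|\le r,\quad q_0(x)\le0,\quad(q+H)_{\rm II}(x)=0,\quad\|(q+H)_{\rm I}(x)\|\le M\|x\|^6.$$

(iii) *The linear map $T:\xi\mapsto q'(\xi)|_X$ is injective on $\mathbb R^n$. Let $F_\varepsilon=(f_\varepsilon,G_\varepsilon)$ be an analytic removal of $F$, where $f_0=q_0|_X$. Define analytic germs $x_\varepsilon\in X$ and $U(\varepsilon)\in\mathbb R^k$ by*

$$\Pi_XT^\dagger G_\varepsilon'(x_\varepsilon)=0,\quad x_0=0,\qquad U(\varepsilon):=\ell\big(T^\dagger G_\varepsilon'(x_\varepsilon)\big).\tag{4.2}$$

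*Then there are $\nu\in\frac12\mathbb N$, $\xi\in X^\perp$, a linear form $L_0$ on $X$, and $c_0\in\mathbb R$ such that, as $\varepsilon\downarrow0$,*

$$\varepsilon^{-2\nu}F_\varepsilon(x_\varepsilon+\varepsilon^\nu x)\to\big(q_0(x)+L_0x+c_0,\ q(x+\xi)\big)\tag{4.3}$$

*in $C^1$ on bounded sets, and $\varepsilon^{-\nu}U(\varepsilon)\to\ell(\xi)$. If $\xi=0$, then $c_0>0$.*

*Proof.* Steps 1–4 give the construction, and Steps 5–7 verify its properties. The zero set of $q$ will contain two auxiliary cones, along which $H$ prescribes signs that every removal must respect.

*Step 1. Two cones.* Put $d=n_0-m_0+1\ge k+4$, and let $\omega$ be large. Index the coordinates of $\mathbb R^n$ by the multi-indices $\alpha\in\mathbb Z_{\ge0}^d$ with $|\alpha|=\omega$. Let $V_1$ be the Veronese cone, the image of $\chi(z)=(z^\alpha)_\alpha$ on $\mathbb C^d$. The map $q$ will have $m_1:=n-d+1$ components.

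Choose a set $\mathcal S$ of $n_0+d+1$ multi-indices with all entries at least two and with mutual $\ell^1$-distances greater than two. Split it into sets $\mathcal S_\Lambda$, $\mathcal S_2$, $\{\alpha_0\}$ of sizes $n_0$, $d$, $1$. Identify $\Lambda$ with the coordinate subspace indexed by $\mathcal S_\Lambda$, and let $V_2$ be the one indexed by $\mathcal S_2$. Put $\alpha_1=\omega\mathbf e_1$ and choose $\alpha_2\in\mathcal S_2$. For $i=0,1,2$, let $v_i$ be the coordinate vector indexed by $\alpha_i$. Thus $v_1\in V_1$ and $v_2\in V_2$. Put $\Lambda'=\Lambda\oplus\mathbb Rv_1\oplus\mathbb Rv_2$.

For $\alpha\in\mathcal S$ and any $\beta$, there is a binomial

$$B_{\alpha\beta}=x_\alpha x_\beta-x_\gamma x_\delta,\qquad\gamma,\delta\notin\mathcal S\cup\{\alpha_1\},\tag{4.4}$$

that vanishes on $V_1$. To see this, fix $i$ with $\beta_i>0$, and take $\gamma=\alpha+\mathbf e_i-\mathbf e_j$ and $\delta=\beta-\mathbf e_i+\mathbf e_j$ with $j\ne i$. The index $\gamma$ is always allowed, and at most two of the $d-1\ge3$ choices give a forbidden $\delta$.

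Let $W$ be the space of quadratic forms vanishing on $V_1\cup V_2\cup\Lambda$. Their differentials span the conormal space of $V_i$ at every nonzero complex point of $V_i$. For $V_2$, use $B_{\alpha\beta}$ with $\alpha\in\mathcal S_2$ and $\beta\notin\mathcal S_2$. For $V_1$, where $z_i\ne0$, use the $n-d$ forms

$$x_{\omega\mathbf e_i}x_\beta-x_{(\omega-1)\mathbf e_i+\mathbf e_j}\,x_{\beta+\mathbf e_i-\mathbf e_j}\qquad(\beta_i\le\omega-2),$$

with one $j\ne i$ satisfying $\beta_j>0$ chosen for each $\beta$. Their Jacobian in these $x_\beta$ is triangular and invertible.

Let each $\ell_j$ be $u_j$ plus a general linear form in the coordinates outside $\mathcal S_\Lambda\cup\{\alpha_0,\alpha_1,\alpha_2\}$. On $\mathbb P(V_i)$ these coordinates vanish simultaneously only at $v_i$, and they include local coordinates there. By Bertini's theorem, $X$ is transversal to $V_1$ and $V_2$ at all nonzero complex points. Also $v_0,v_1,v_2\in X$.

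*Step 2. A preliminary map.* Start with $\big(P(x_\Lambda),(t\,x_\beta)_{\beta\notin\mathcal S_\Lambda}\big)$. Add the monomials

$$x_\alpha x_{\alpha_1},\quad x_\alpha x_{\alpha_2}\quad(\alpha\in\mathcal S_\Lambda),\qquad x_{\alpha_2}x_{\alpha_1}$$

to distinct components indexed by $\beta\notin\mathcal S\cup\{\alpha_1\}$. Then replace every monomial by its binomial (4.4), which changes neither values nor derivatives on $\Lambda'$.

The resulting map $q$ vanishes on $V_1\cup V_2$ and equals $(P,0)$ on $\Lambda$. It satisfies (i), since the derivative there is $tI$ plus a nilpotent matrix. It also has the following property:

$$\text{in }\{x\in\Lambda':p(x_\Lambda)\le x_{\alpha_1}^2+x_{\alpha_2}^2\},\text{ the zero set of $q$ is }Z\cup\mathbb Rv_1\cup\mathbb Rv_2 .\tag{4.5}$$

These properties survive the addition of a small element of $W^{m_1}$. Indeed, near $Z$, property (i) forces zeros into $\Lambda$, and at $v_i$ ($i=1,2$) the derivative of $q|_{\Lambda'}$ has kernel $\mathbb Rv_i$. They also survive the addition of any element of $W_0^{m_1}$, where $W_0\subseteq W$ consists of the forms vanishing to second order on $\Lambda'$.

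*Step 3. General position.* The codimension of $W_0$ among all quadratic forms is at most $(2^{d-1}+n_0+2)n+d^2$. So for large $\omega$, its restriction to $X$ has dimension at least $2n$. Choose a general basis $b_1,\dots,b_{n-k}$ of $X$. No $b_j$ lies in $\Lambda'$, and $W_0$ interpolates arbitrary values at these points. After adding an element of $W_0^{m_1}$, we may assume $q(b_j)=0$ for all $j$.

For each $j$, the map $g\mapsto\big(g'(b_j),(g(b_i))_{i\ne j}\big)$ is surjective on $W$. This is a Zariski open condition on the points. It holds for $b_j=v_0$ and general remaining points, because the differentials $B_{\alpha_0\beta}'(v_0)$ span $(\mathbb R^n)^*$ and $\dim W|_X\ge2n$.

Let $W_1\subseteq W$ consist of the forms vanishing at all $b_j$. Their differentials at $b_j$ span the annihilator of $b_j$. At $v_1$ and $v_2$ they span the conormal spaces, since values at the $b_j$ can be corrected by $W_0$. Add a small general element of $W_1^{m_1}$ to $q$. Since $m_1\le n-k-1$, each $b_j$ becomes a regular zero of $q|_X$. Also $q'(v_1)$ and $q'(v_2)$ have rank $m_1-1$.

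Finally, add a still smaller general element of $W^{m_1}$. The regular zeros $b_j$ move slightly and remain a basis of $X$ outside $\Lambda'$. Noninjective $m_1\times(m_1-1)$ matrices have codimension two, and $W$ spans the conormal spaces. Hence $q'$ now has rank $m_1-1$ on $\mathbb P(V_i\cap X)$ outside a subset of codimension at least two.

*Step 4. The maps $H$ and $q_0$.* Choose rational vectors $h_i\notin\operatorname{im}q'(v_i)$ for $i=1,2$, and put

$$H(x)=x_{\alpha_1}^4h_1+x_{\alpha_2}^5h_2 .$$

Choose narrow open conical neighborhoods $\mathcal W_i=-\mathcal W_i$ of $\pm v_i$. For $x\in\mathcal W_i$, let $\bar x$ be the nearest real point of $V_i$. For some $c>0$ we may assume that

$$|x_{\alpha_i}|\ge\tfrac12\|x\|,\qquad\|q(x)\|\ge c\|x\|\,\|x-\bar x\|,\tag{4.6}$$

and that $\operatorname{im}q'(\bar x)$ is a hyperplane with a unit normal $\mu(\bar x)$ satisfying $\langle\mu(\bar x),h_i\rangle\ge c$. Note that $\mu(-\bar x)=\mu(\bar x)$. By (i), there is also an open conical neighborhood $\mathcal W_0$ of $Z$ such that

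$$\mathcal W_0\cap\Lambda\subseteq\mathcal C,\qquad\|q_{\rm II}(x)\|\ge c\|x\|\,d(x,\Lambda)\ \text{ on }\mathcal W_0 .\tag{4.7}$$

Put $q_0=p(x_\Lambda)-x_{\alpha_1}^2-x_{\alpha_2}^2+N\,d(x,\Lambda')^2$ with $N$ large. By (4.5) and compactness, after decreasing $c$,

$$\|q(x)\|\ge c\|x\|^2\quad\text{if }q_0(x)\le0\text{ and }x\notin\mathcal W_0\cup\mathcal W_1\cup\mathcal W_2 .\tag{4.8}$$

Moreover $q_0(b_j)>0$, and for $i=1,2$ the form $q_0$ changes sign along a real arc in $V_i\cap X\cap\mathcal W_i$ issuing from $v_i$.

Now add to $q_0$ a small general quadratic form vanishing on $\Lambda$. Such forms have no common zero on $\mathbb P(V_i)$. By Bertini's theorem,

$$Y_i:=\mathbb P(V_i\cap X)\cap\{q_0=0\}\subseteq\mathbb P(V_i)\cong\mathbb P^{d-1}$$

is a smooth complete intersection of dimension $d-k-2\ge2$, and it satisfies the rank hypothesis of Lemma 3.1. It is irreducible and has real points in $\mathcal W_i$, so these points are Zariski dense in it. The ideal of $Y_1$ is generated by the $\ell_j\circ\chi$, of degree $\omega$, and $q_0\circ\chi$, of degree $2\omega$. Therefore $Y_1$ spans $X$.

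For arbitrary $\tilde P$, extend $\tilde P-P$ to $\mathbb R^n$ by the binomials (4.4) and add it to $q_{\rm I}$. The new $q$ still vanishes on $V_1\cup V_2$. For $\tilde P$ near $P$, the estimates, the regular zeros, and the rank conditions all persist; for the codimension condition on $Y_i$, use semicontinuity of fiber dimension. This completes the construction and proves (i).

*Step 5. Proof of* (ii). Let $i\in\{1,2\}$, and suppose that $x\in\mathcal W_i$ is small with $(q+H)(x)=O(\|x\|^4)$. By (4.6), $x-\bar x=O(\|x\|^3)$. Hence

$$\langle\mu(\bar x),q(x)\rangle=\langle\mu(\bar x),q(x-\bar x)\rangle=O(\|x\|^6).$$

For $i=2$ we also have $x_{\alpha_1}=O(\|x\|^3)$. In both cases,

$$\langle\mu(\bar x),(q+H)(x)\rangle=x_{\alpha_i}^{3+i}\langle\mu(\bar x),h_i\rangle+O(\|x\|^{4+i}).\tag{4.9}$$

By (4.8) and (4.9), a small $x$ as in (ii) lies in $\mathcal W_0$. Since $H(x)=O(\|x\|^3d(x,\Lambda))$, (4.7) gives $x\in\mathcal C$.

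*Step 6. Signs in the limit.* If $T\xi=0$, then $q'(v_1)\xi=q'(v_2)\xi=0$. So $\xi$ lies both in $V_2$ and in the tangent space of $V_1$ at $v_1$, and hence $\xi=0$. Since $T^\dagger G_0'(x)=x+O(\|x\|^3)$ on $X$, the implicit function theorem defines the germs (4.2).

Let $\nu$ be the largest number with $F_\varepsilon(x_\varepsilon)=O(\varepsilon^{2\nu})$ and $F_\varepsilon'(x_\varepsilon)=O(\varepsilon^\nu)$. It is finite because $F_\varepsilon(x_\varepsilon)\ne0$ for $\varepsilon>0$, and it belongs to $\frac12\mathbb N$. The left side of (4.3) converges to

$$\hat F=(q_0+L_0+c_0,\ q+L+c_1),\qquad(L_0,c_0,L,c_1)\ne0,$$

with $L$ linear and $c_1$ constant. The map $\hat F$ has no regular zero, since such a zero would persist.

Let $v\in\mathcal W_i$ be a real unit vector representing a point of $Y_i$. Put $\mu=\mu(v)$, and let $\varsigma$ be the sign of $v_{\alpha_i}^{3+i}$. We claim that for all large $r$ there are $x(r)\in X$ and $\lambda(r)\in\mathbb R$ with

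$$x(r)=rv+O(1),\qquad\hat F(x(r))=\lambda(r)\,(0,\mu),\qquad\varsigma\lambda(r)\ge0 .\tag{4.10}$$

By transversality, the derivative of $(q_0,q)|_X$ at $v$ has image $(0,\mu)^\perp$. Let $X_1\subseteq X$ be a complement of its kernel. For $\rho>0$ with $R_1\varepsilon^\nu\le\rho\le\rho_0$, consider

$$h\mapsto\rho^{-2}F_\varepsilon\big(x_\varepsilon+\rho(v+h)\big)$$

on a small ball in $X_1$. By Taylor's formula, this map differs from $h\mapsto(q_0,q)(v+h)$ by $O(R_1^{-1}+\rho_0+\varepsilon)$ in $C^1$. For $R_1$ large and $\rho_0,\varepsilon$ small, there is therefore a unique small $h$ at which its value has the form $\lambda(\rho,\varepsilon)(0,\mu)$. The coefficient $\lambda(\rho,\varepsilon)$ is continuous.

For $\varepsilon=0$ we have $h=O(\rho^2)$, so (4.9) gives $\varsigma\lambda(\rho_0,0)>0$ if $\rho_0$ is small. For $\varepsilon>0$, the coefficient never vanishes, because $F_\varepsilon$ is a removal. Hence $\varsigma\lambda(\rho,\varepsilon)>0$ on the whole interval $R_1\varepsilon^\nu\le\rho\le\rho_0$ for small $\varepsilon>0$. Put $\rho=r\varepsilon^\nu$ and let $\varepsilon\downarrow0$. The limiting $h$ is $O(1/r)$, and (4.10) follows.

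*Step 7. Proof of* (iii). Let $i=1$. Then $\lambda(r)=r\langle\mu,Lv\rangle+O(1)$, and $\varsigma=1$ for both $v$ and $-v$. Thus $\langle\mu,Lv\rangle=0$, that is, $Lv\in\operatorname{im}q'(v)$. By Lemma 3.1, after taking real parts, there is $\xi\in\mathbb R^n$ with $Lv=q'(\xi)v$ on $Y_1$. Since $Y_1$ spans $X$, we have $L=T\xi$. By (4.2), $\xi\in X^\perp$ and $\varepsilon^{-\nu}U(\varepsilon)\to\ell(\xi)$.

Write $q(x)+Lx+c_1=q(x+\xi)+c_2$, and let $i=2$. Decompose $x(r)+\xi=\bar y+h$ with $\bar y\in V_2$ and $h\perp V_2$. Then $\bar y=rv+O(1)$ and $h=O(1)$. Since $\mu$ annihilates $\operatorname{im}q'(v)$,

$$\lambda(r)=\langle\mu,c_2\rangle+O(\|h\|).$$

So $q(\bar y+h)=\lambda(r)\mu-c_2$ is bounded, and (4.6) gives $h\to0$. Thus $\varsigma\langle\mu,c_2\rangle\ge0$. This time $v$ and $-v$ have opposite signs $\varsigma$, so $\langle\mu,c_2\rangle=0$. Lemma 3.1, applied to the linear parametrization of $V_2$, gives $c_2=0$. This proves (4.3).

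Finally, suppose $\xi=0$, so that $(L_0,c_0)\ne0$. A simple nonzero root $r$ of $r^2q_0(b_j)+rL_0b_j+c_0$ would give a regular zero $rb_j$ of $\hat F$. Such a root exists if $c_0<0$. It also exists for some $j$ if $c_0=0$, since then $L_0\ne0$ and the $b_j$ span $X$. Hence $c_0>0$. ∎

## 5. Proof of Theorem 2.2

A first application of Proposition 4.1 turns the conditions (3.3) into constraints on removals. A second application places the whole curve $E(\mathbb R)$ inside an isolated zero.

Write $\sigma=(s,a)\in E(\mathbb R)\times[0,1]$. Let $k-1$ be the number of scalar unknowns in (3.3), and represent them as $u'/u_0$, where $u=(u_0,u')\in\mathbb R^k$. Replace each equation by two inequalities, multiply by even powers of $u_0$, and adjoin $9ku_0^2-\|u'\|^2\ge0$. This gives polynomials $g_1(u,\sigma),\dots,g_J(u,\sigma)$, homogeneous of positive even degree in $u$, such that

$$K_\sigma:=\{u\ne0:g_j(u,\sigma)\ge0\text{ for all }j\}=\{u:u_0\ne0,\ u'/u_0\text{ satisfies (3.3)}\}.$$

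For small $\eta,\delta\ge0$, consider the following equations in $(\bar u,w,z)\in\mathbb R^k\times\mathbb R\times\mathbb R^3$:

$$\|\bar u\|^2+w^2=1,\qquad\prod_{j=1}^J\big(\|z-10j\mathbf e_1\|^2+\eta g_j(\bar u,\sigma)+\delta-w^2\big)=0 .\tag{5.1}$$

We require $|\eta g_j|\le1$ on the unit ball. Then the solutions are uniformly bounded, and at each solution exactly one factor vanishes.

Take the quadratic model of (5.1). Adjoin a variable $y_*$ and the equation $\|y\|^2+y_*^2=R_0^2t^2$, with $R_0$ so large that $y_*\ne0$ at all nonzero solutions. Call the result $\tilde P$, and let $P$ be its value at $\eta=\delta=0$. Let $u$ be the coordinates corresponding to $\bar u$, and let $p$ be $t$ times the coordinate corresponding to $w$.

Here $n_0-m_0=k+3$, and (4.1) holds with $R=2R_0$. For small $\eta$ and $\delta$, the map $\tilde P$ is near $P$ uniformly in $\sigma$. Apply Proposition 4.1 and put

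$$\Phi(x;\sigma,u,\delta):=(q_0,q+H)(x+\iota u),\qquad x\in X,$$

where $\iota:\mathbb R^k\to\Lambda$ is the coordinate inclusion. This map is polynomial in all its arguments and in $\eta$. It has $\dim X-2$ components.

**Lemma 5.1.** *There is a rational $r>0$ such that the following hold for all small $\eta\ge0$ and all $\sigma$.*

(i) *Suppose that $\|x\|,\|u\|,\delta\le r$ and $\Phi(x;\sigma,u,\delta)=0$. Then either $(x,u)=0$, or $u\ne0$ and $\eta g_j(u/\|u\|,\sigma)\le-\delta$ for some $j$.*

(ii) *Let $\eta>0$. For every analytic removal of $\Phi(\cdot;\sigma,0,0)$, the germ $U$ in (4.2) is nonzero, and its first nonzero Taylor coefficient lies in $K_\sigma$.*

*Proof.* (i) If $(x,u)\ne0$, then $x+\iota u\in\mathcal C$ by Proposition 4.1(ii). This point corresponds to a solution of (5.1) with $\bar u=u/t$. Since $p=0$, we have $w=0$. Hence $u\ne0$ and $\bar u=\pm u/\|u\|$. One factor in (5.1) vanishes, which gives the assertion.

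(ii) By Proposition 4.1(i), a zero of $\tilde P$ in $\mathcal C$ that is regular with $u$ held fixed is also a regular zero of $q$ with $\ell$ held fixed.

Consider the limit (4.3), and suppose first that $\xi=0$, so $c_0>0$. The solution $(\bar u,w,z)=(0,-1,11\mathbf e_1)$ of (5.1) gives a regular zero of $q|_X$ at which $q_0<0$. On the line through it, $q_0+L_0+c_0$ has a simple nonzero root. This is a regular zero of the limit, which is impossible. Therefore $u^*:=\ell(\xi)\ne0$, and $u^*$ is the first nonzero coefficient of $U$.

Suppose that $g_j(u^*,\sigma)<0$ for some $j$. For $-1<w<1$ put

$$t=\frac{\|u^*\|}{\sqrt{1-w^2}},\qquad\bar u=\frac{u^*}{t},\qquad z=\Big(10j+\sqrt{w^2-\eta g_j(\bar u,\sigma)}\Big)\mathbf e_1 .$$

The last radicand is positive. These solutions of (5.1) lift to an arc $y_w$ of zeros of $\tilde P$ with $u=u^*$. They are regular with $u$ fixed, since the first equation of (5.1) has nonzero derivative in $t$ and the second has nonzero derivative in $z$. Thus $y_w-\xi$ is an arc of regular zeros of $q(\cdot+\xi)$ in $X$.

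Along this arc, the first component of (4.3) equals $t^2w+O(t)$, which tends to $\pm\infty$ as $w\to\pm1$. A compact arc of regular zeros persists under $C^1$-small perturbations. The intermediate value theorem then gives zeros of $F_\varepsilon$ tending to $0$, a contradiction. ∎

*Proof of Theorem 2.2.* From now on let $w=(s,x,x')\in\mathbb R^2\times X\times\mathbb R$, using rational coordinates on $X$. Put

$$f_a(w):=\big(f_E(s),\ \|x\|^2+x'^2-r^2,\ \Phi(x;(s,a),0,0)\big).\tag{5.2}$$

By Lemma 5.1(i), the zero set of $f_a$ is $E(\mathbb R)\times\{0\}\times\{\pm r\}$ for all small $\eta\ge0$.

Let $P_a$ be the quadratic model of $f_a$, with a degree bound independent of $\eta$ and $a$. Take $p=\|y\|^2-R_2^2t^2$, with $R_2$ so large that $p(y(w))<0$ on the zero set of $f_a$. At $\eta=0$, the map $P_a$ does not depend on $a$, and it satisfies (4.1) with $k=0$, $n_0-m_0=4$, and $R=2R_2$.

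Apply Proposition 4.1 to this map. Then fix a rational $\eta>0$ so small that every $P_a$, $a\in[0,1]$, lies in the permitted neighborhood. Denote the resulting maps by

$$F_a=(Q_0,\ Q_a+\tilde H):\mathbb R^n\to\mathbb R^{n-3},$$

and their variable by $y$. The symbols $\Lambda$, $\mathcal C$, $t$ now refer to this second application. The coefficients of $F_a$ lie in $\mathbb Q[a]$. We prove (i)–(iii) for $F_a$ and reduce the degree at the end.

*Step 1. The zero is isolated.* By Proposition 4.1(ii), a small nonzero solution of $F_a(y)=0$ would have the form $t\,y(w)$ with $f_a(w)=0$. But $Q_0<0$ at such a point.

*Step 2. Construction of removals.* We use two choices of a map $u_\varepsilon(s)$ into $\mathbb R^k$.

If $a\in A$, write the functions of Lemma 3.2(i) over a common denominator without zeros on $E(\mathbb R)$. This gives a polynomial map $u(s)$ with $u(s)\in K_{(s,a)}$ on $E(\mathbb R)$. Put $u_\varepsilon=\varepsilon u(s)$.

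For arbitrary $a$, take instead

$$\theta=\kappa_i=0,\qquad\theta'=\kappa_i'=1,\qquad\varphi_i=O,\qquad\psi=(s_1^2+\varepsilon^2)^{1/2}.$$

These values satisfy (3.3), except that one inequality fails by $\varepsilon^4$. List them as $u'_\varepsilon(s)$, and put $u_\varepsilon=e^{-1/\varepsilon}(1,u'_\varepsilon(s))$.

In either case define

$$\Delta(w,\varepsilon):=\Phi(x;(s,a),u_\varepsilon(s),\varepsilon)-\Phi(x;(s,a),0,0).$$

By Lemma 5.1(i), the map $f_a+(0,0,\Delta(\cdot,\varepsilon))$ has no real zero for small $\varepsilon>0$.

Let $\tau$ be a new parameter. Add $\tau^2$ to $Q_0$. To the components of $F_a$ that correspond to $\Phi$ in (3.2), add

$$t^2\Delta(w,\tau^2t^{2D+4}),\qquad w_i=y_{\mathbf e_i}/t,\tag{5.3}$$

where $D$ is a large integer.

For the first choice, $\Delta$ is a polynomial divisible by $\varepsilon$. So (5.3) is a polynomial in $(y,\tau)$ that vanishes at $\tau=0$ and is $O(\|y\|^6)$.

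For the second choice, (5.3) is such a polynomial plus terms containing a factor $e^{-1/\varepsilon}$, where $\varepsilon=\tau^2t^{2D+4}\le|t|$. Every derivative of these terms is $O(\varepsilon^{-M}e^{-1/\varepsilon})$ for some $M$. So they extend by zero to $C^\infty$ functions, and (5.3) is again $O(\|y\|^6)$.

Suppose the perturbed map had a small zero $y$ for a small $\tau>0$. Then $Q_0(y)<0$, so $y\ne0$, and Proposition 4.1(ii) gives $y\in\mathcal C$. The components (3.1) give $y=t\,y(w)$ with $t\ne0$. The remaining components give $f_a(w)+(0,0,\Delta(w,\varepsilon))=0$ for a small $\varepsilon>0$, which is impossible. Thus $F_a$ always has a $C^\infty$ removal, and it has a polynomial removal if $a\in A$.

*Step 3. An analytic removal implies $a\in A$.* Apply Proposition 4.1(iii) to an analytic removal of $F_a$. In this application $\xi=0$, so $c_0>0$. Replacing $\varepsilon$ by $\varepsilon^2$, we may assume that $\nu$ is an integer.

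Let $\hat F_\varepsilon$ denote the left side of (4.3). It is analytic near $\mathbb R^n\times\{0\}$, and each of its Taylor coefficients in $\varepsilon$ is a polynomial in $y$. It has no zero in any given bounded set for small $\varepsilon>0$, and

$$\hat F_0=(Q_0+L_0+c_0,\ Q_a).$$

For $s\in E(\mathbb R)$ put $y_s=y(s,0,r)$. Since $p(y_s)<0<c_0$, the equation

$$t^2p(y_s)+t\,L_0y_s+c_0=0\tag{5.4}$$

has two distinct nonzero real roots. Hence an irreducible factor of (5.4) over the function field $\mathbb R(E)$ defines an admissible cover $C\to E$. Let $\mathcal R$ be the ring of real rational functions on $C$ without real poles.

Fix $c=(s,t)\in C(\mathbb R)$, and evaluate $\hat F_\varepsilon$ at the points

$$(t+\zeta_1)\big[y\big(s+\zeta_2\nabla f_E(s),\ x,\ r+\zeta_3\big)+h\big].$$

Here $x\in X$, and $h$ ranges over the span of $\Lambda^\perp$ and the coordinate directions $y_\alpha$ with $|\alpha|\ge2$. Set all components equal to zero except those that correspond to $\Phi$.

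At $x=0$, $\varepsilon=0$, these equations have the solution $(\zeta,h)=0$, and their Jacobian in $(\zeta,h)$ is block triangular. Its diagonal blocks are the derivatives of:

- the block II, along $\Lambda^\perp$;
- the components (3.1), in the rest of $h$;
- the first two components of (5.2), in $\zeta_2$ and $\zeta_3$;
- the first component of $\hat F_0$, in $\zeta_1$.

Each is invertible: the first by Proposition 4.1(i), the second because $t\ne0$, the third because $\nabla f_E(s)\ne0$ and $r>0$, and the last because the roots of (5.4) are simple.

Solve for $(\zeta,h)$ as an analytic function of $(x,\varepsilon)$. Substitute into the remaining components and divide by $(t+\zeta_1)^2$, obtaining a family $\Phi_{c,\varepsilon}(x)$. At $\varepsilon=0$ the solution has $h=0$ and $\zeta_2=0$, so $\Phi_{c,0}=\Phi(\cdot;(s,a),0,0)$. A zero of $\Phi_{c,\varepsilon}$ would give a zero of $\hat F_\varepsilon$. Therefore $\Phi_{c,\varepsilon}$ is an analytic removal of $\Phi_{c,0}$.

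The equations just solved have Taylor coefficients in $\mathcal R$, and their Jacobian determinant is a unit of $\mathcal R$. Solving recursively shows that all Taylor coefficients of $\Phi_{c,\varepsilon}(x)$ in $(x,\varepsilon)$ belong to $\mathcal R$.

Now apply (4.2) to this removal, with the operator $T$ of the first construction. That operator is injective and polynomial in $s$, so $T^\dagger=(T^*T)^{-1}T^*$ has entries in $\mathcal R$. The equation for $x_\varepsilon$ has the identity as its Jacobian. Consequently

$$U_c(\varepsilon)=\sum_{i\ge1}U_i(c)\,\varepsilon^i,\qquad U_i\in\mathcal R^k .$$

By Lemma 5.1(ii), not all $U_i$ vanish identically. Let $U_i=(u_0,u')$ be the first that does not. The same lemma gives $U_i(c)\in K_{(s,a)}$ at all but finitely many real points $c$. Thus the rational functions $u'/u_0$ satisfy (3.3) at those points, and Lemma 3.2(ii) yields $a\in A$. Together with Step 2 and Proposition 2.1, this proves (ii) for $F_a$.

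*Step 4. Reduction of the degree.* Adjoin an unknown $z$ and an equation $z=y_iy_j$ or $z=ay_i$, and use it to rewrite the other equations. This preserves the isolated zero and the excess of unknowns over equations. A removal of the old system gives one of the new system, of the same regularity, by adding the same perturbation. Conversely, an analytic removal of the new system gives one of the old system, by solving the perturbed new equation for $z$.

Since $F_a(0)=0$, finitely many such steps make the system of degree at most two in the unknowns and affine in $a$. Clearing denominators gives $F^0+aF^1$, and the proof is complete. ∎
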